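# Pruning Must Hurt Robustness: An Exponential Trade-off for Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning is an attractive way to compress reinforcement learning (RL) policies, and Pedley et al. (2025) proved that it never increases a Lipschitz robustness certificate. We ask what the best pruning procedure can achieve for robustness itself. For ReLU architectures of constant depth and width $O(n)$, we construct an $n$-dimensional state-adversarial Markov decision process (SA-MDP) in which the dense network tolerates attacks of constant size. For $n\log n\lesssim s\lesssim n^2/\log n$, networks with $s$ nonzero parameters still attain nearly optimal clean return. However, the largest attack they can tolerate is $\exp(-\Theta(n^2/s))$. This is the optimum over all masks and all real weight values, so retraining cannot improve it. A single attack that never inspects the policy gives the negative half of the result. For norm-bounded networks with Lipschitz activations, we prove a dimension-free version with the optimal dependence on the instability of the environment.

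## 1 Introduction

An RL policy deployed on a physical system should be cheap to run and should tolerate corrupted observations. Pedley et al. (2025) argue that pruning serves both goals. They bound the return lost under attack by a product of weight norms that cannot grow when weights are zeroed. In their experiments, interleaving pruning with training often improves robustness. They also report that some environments tolerate much less pruning than others, and they attribute this to unstable dynamics.

A smaller upper bound need not mean a smaller loss. One might still hope that a good mask, followed by enough retraining, preserves robustness whenever it preserves clean return. We show that **this can fail for every mask and every retraining procedure**, and we determine the rate at which robustness is lost.

The obstruction concerns information. Stabilizing a generic $n$-dimensional system that expands by a factor $\lambda$ takes order $n^2\log\lambda$ bits of knowledge about it. A policy that tolerates perturbations of size $\varepsilon$ can use only about $\log(1/\varepsilon)$ bits of each weight. The second statement is the delicate one for neural policies, since large weights can extract low-order digits of other weights.

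**Our contributions.**

- *Robustness frontier:* We determine the best robustness radius of sparse ReLU policies with unrestricted weights, up to constants in the exponent.
- *Role of instability:* For every $\lambda>1$, we bound the radius of norm-bounded networks by $\lambda^{-\Omega(n^2/s)}$, up to a factor linear in their norm, depth and compression ratio.
- *Matching constructions:* We attain this exponent, and we show that no fully actuated linear environment is worse by more than a logarithmic factor in the exponent, for fixed $\lambda$.

## 2 Related work

### 2.1 Adversarial attacks and robustness in RL

**Observation attacks.** We use the SA-MDP model of Zhang et al. (2020). The first phase of our attack hides a drift along unstable modes, an idea from false data injection (Mo and Sinopoli, 2010).

**Limits of control.** The closest technique is that of Chen and Hazan (2021). They expose a Gaussian system one matrix–vector product at a time and show that a controller with no prior knowledge of it pays an exponential cost, except with probability $e^{-\Omega(n)}$. Our policies are chosen with full knowledge of the system. We therefore need probability $\lambda^{-\Omega(n^2)}$, including for $\lambda$ near one, and we obtain it by an amortized version of their exposure argument.

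Having few actuators is known to make control exponentially costly (Pasqualetti et al., 2014; Tsiamis et al., 2022). Those results do not apply to a sparse network, which may use every sensor and actuator. Data-rate theorems (Nair and Evans, 2004) count bits about the state, whereas we count bits about the system. Preiss and Sukhatme (2021) study how many linear controllers are needed to cover a family of systems.

### 2.2 Pruning

Pruning can be compatible with robustness in supervised learning (Sehwag et al., 2020). On the negative side, Bubeck and Sellke (2021) combine concentration with a net over parameters to bound the Lipschitz constant of interpolating models from below. Shmalo (2026) treats two-layer networks with unrestricted weights. We borrow the net-and-union-bound outline. In those laws, robustness degrades polynomially with compression, while here it degrades exponentially. We also use standard counts of activation patterns (Raghu et al., 2017; Bartlett et al., 2019).

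## 3 Robustness Limits in SA-MDPs

### 3.1 Setting

Fix $\lambda>1$ and let $A=\lambda U$, with $U$ Haar distributed on $O(n)$. The matrix is drawn once and is known to whoever designs the policy. Starting from $x_0=0$, the state evolves as
$$x_{t+1}=Ax_t+a_t,\qquad a_t=\mu_\theta(x_t+e_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I).$$
The adversary chooses $e_t$ with $\|e_t\|\le\varepsilon$, and $\sigma,\varepsilon\in(0,1]$. The agent earns reward $1$ per step until it first leaves the Euclidean unit ball $\mathbb B$, which ends the episode.

Let $J(\theta)$ be the clean discounted return and $\tilde J_\varepsilon(\theta)$ its infimum over adversaries. Both are at most $H=1/(1-\gamma)$. The adversary faces a discounted Borel MDP with bounded rewards. Hence the infimum is the same over deterministic stationary adversaries as over randomized history-dependent ones (Blackwell, 1965).

**Policy classes and constants.** The mean $\mu_\theta$ is a feedforward network with $L$ affine layers $(W_\ell,b_\ell)$. Its activations are $1$-Lipschitz and vanish at zero. Let $w$ be its largest hidden width, and let $N$ be the larger of $n^2$ and its number of parameters. The network is *$s$-sparse* if at most $s$ parameters are nonzero. Put
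$$\kappa=\frac{n^2}{s},\qquad \Lambda_\theta=\prod_{\ell}\max\{1,\|W_\ell\|+\|b_\ell\|\},\qquad \bar\sigma=\sigma\big(\sqrt n+2\sqrt{\log H}\big).$$
For bias-free layers of norm at least one, $\Lambda_\theta$ is at most the certificate $\tilde L_\theta$ of Pedley et al. The best robustness radius at sparsity $s$ is
$$\varepsilon^*(s)=\sup\{\varepsilon\le1:\ \tilde J_\varepsilon(\theta)\ge H/2\text{ for some $s$-sparse }\theta\}.$$

**Additional notation.** Matrix norms are spectral norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 3.2 Sparsity–robustness trade-offs

**Theorem 3.1 (The frontier under pruning and retraining).** *Fix integers $L\ge2$ and $a\ge4$, and fix $\lambda\ge(e(1+a))^{64(L-1)}$. Consider ReLU networks of depth $L$ with all hidden widths equal to $an$. There are $c,C>0$, depending only on $L,a,\lambda$, with the following property. Suppose*
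$$Cn\log n\le s\le cn^2/\log n,\qquad \bar\sigma\le e^{-C\kappa},\qquad H\ge C\log(1/\sigma).$$
*Then, with probability at least $1-2/n$ over $U$,*
$$e^{-Cn^2/s}\le\varepsilon^*(s)\le e^{-cn^2/s}.$$
*Moreover, there is a network $\theta$ with $\tilde J_{1/(2\lambda)}(\theta)\ge H-1$ that has an $s$-sparse elementwise pruning $\theta'$ with $J(\theta')\ge H-1$.*

Thus pruning can leave clean return essentially unchanged while every network of the resulting size is exponentially fragile. The upper bound on $\varepsilon^*$ follows from a more general result.

**Theorem 3.2 (One attack defeats all sparse policies).** *Let $n\ge64$ and $n\le s\le n^2$. Fix $\lambda>1$, $\sigma$, $\varepsilon$, an architecture, and one of the following classes.*

*(a) The $s$-sparse networks with $\Lambda_\theta\le\Lambda$, where $\Lambda\ge1$ and*
$$s\log\frac{2NL\Lambda}{s\varepsilon}\le c\,n^2\log\lambda .$$

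*(b) All $s$-sparse ReLU networks, where $L\ge2$, $\lambda\ge(e(1+w/n))^{64(L-1)}$ and*
$$s\log\frac{2\lambda N^L}{\varepsilon}\le c\,n^2\log\lambda .$$

*(c) All $s$-sparse ReLU networks, where $\zeta=\log(2\lambda/\varepsilon)$ satisfies*
$$s\,\zeta\,(\zeta+L\log N)\le c\,(n\log\lambda)^2 .$$

*With probability at least $1-e^{-n}$ over $U$, every $\theta$ in the class satisfies, for every $\gamma$,*
$$\tilde J_\varepsilon(\theta)\le 6+130\log_\lambda\frac4{\sigma\varepsilon}.\tag{1}$$
*The attack in Algorithm 1 achieves this bound and does not depend on $\theta$.*

The right side of (1) does not grow with the horizon. Part (c) has a weaker exponent, but it restricts neither the weights nor the instability.

**Theorem 3.3 (Sparse policies attaining the bound).** *In each case below, there is a matrix $K$ with at most $s$ nonzero entries and $\|K\|\le\Gamma$ such that $\mu(x)=Kx$ has $\tilde J_\varepsilon\ge H-1$ whenever $\varepsilon,\bar\sigma\le1/(2\Gamma^2)$.*

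*(a) For $A=\lambda U$ and $Cn\log n\le s\le n^2$, this holds with $\Gamma=(2\kappa)^C\lambda^{C\kappa}$, with probability at least $1-1/n$.*

*(b) For every matrix $A$ with $\|A\|\le\lambda$ and every $2n\le s\le n^2$, this holds with $\Gamma=(2\lambda\kappa)^{C\kappa}$.*

**Training remark.** Theorem 3.2 holds simultaneously for all parameters in the class. It covers magnitude pruning, gradual schedules, regrowth and adversarial training, with unlimited data and computation.

**Tightness of the bound.** Suppose $s\ge Cn\log n$ and $\kappa\log\lambda\ge\log(2\kappa)$. The policy of Theorem 3.3(a) then satisfies the inequality in Theorem 3.2(a) with a large constant in place of $c$. So that inequality is optimal up to an absolute constant, uniformly in $\lambda>1$.

**Interpretation.** Our results are consistent with the certificate of Pedley et al. At budgets $\varepsilon\ge\sigma$ in the setting of Theorem 3.1, their bound already exceeds $H$ for the dense policy. What fails is the transfer of monotonicity from the certificate to the true robustness gap.

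Their regret bound has three terms: the clean regret before pruning, the clean loss from pruning, and the gap after pruning. In Theorem 3.1, the true values of the first two are at most $1$. At budget $1/(2\lambda)$, the gap rises from at most $1$ to at least $H/2-1$, and no other choice of sparse weights avoids regret $H/2$. The exponent $\kappa\log\lambda$ also gives a quantitative form of their observation that instability limits pruning.

## 4 Conclusion and Future Work

In an unstable environment, parameters that are redundant for clean return can be necessary for robustness. For the tasks constructed here, the best achievable radius decays exponentially in the compression ratio, even for nonlinear policies with arbitrary weights.

**Limitations and Future Work.** Our constants are far from optimal, and the positive results require small action noise. For unrestricted weights, the optimal exponent is proved only for ReLU networks with $\lambda$ above a threshold set by the architecture. Below that threshold we obtain only Theorem 3.2(c). We do not know whether the extra $\log\kappa$ in the exponent of Theorem 3.3(b) is needed. Physical systems may also have structure that random systems lack, and identifying the structure that makes pruning safe remains open.

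# Appendices

## A Algorithm

Set
$$\tau=\lceil\log_\lambda(2/\sigma)\rceil,\qquad T=\lceil64\log_\lambda(4/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{T\lambda^{T-1}},\qquad t_0=\tau+1.$$

**Algorithm 1 (Policy-independent attack).** Repeat the following round of $t_0+T$ steps, with time measured from the start of the round.

1. Independently draw $d$ uniformly from $\varepsilon\mathbb B$ and $d_0,\dots,d_{T-1}$ uniformly from $\eta\mathbb B$.
2. *Hide a drift.* Set $e_0=0$ and $e_t=-A^{t-t_0}d$ for $1\le t<t_0$.
3. *Reveal it, then jitter.* Set $e_{t_0}=0$ and $e_{t_0+t+1}=Ae_{t_0+t}+d_t$ for $0\le t<T$.

Every perturbation has norm at most $\varepsilon$. The last vector, $e_{t_0+T}$, is used only in the analysis.

## B Proofs

### B.1 Lemma B.1

The following lemma concerns $m$ interleaved trajectories, driven by a controller that remembers all of them but has no prior knowledge of $U$.

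**Lemma B.1 (Uninformed control fails).** *Let $mT\le n/32$ and $\lambda^T\ge16$. Let $z_1,\dots,z_m$ be uniform in $\mathbb B$, independent of each other and of $U$. For $1\le j\le mT$, put $z_{j+m}=\lambda Uz_j+u_j$, where $u_j$ is a fixed Borel function of $z_1,\dots,z_{j+m-1}$. Then*
$$\Pr\big(\|z_{mT+i}\|\le2\text{ for }i=1,\dots,m\big)\le\lambda^{-nmT/16}.$$

**Proof.** Put $q=\lceil n/8\rceil$.

**A moment bound.** Let $v$ be uniform on the unit sphere of a space of dimension $n'\ge31n/32$. Let $0\preceq G\preceq I$ on that space, with $\operatorname{tr}G\le D$ for an integer $D\le n/4$. Then
$$\mathbb E(1-v^\top Gv)^{-q}\le e^{4qD/n}.\tag{2}$$
Indeed, $G$ is a convex combination of projections of rank at most $D$. By convexity and monotonicity, it suffices to treat a projection of rank $D$. The Beta distribution then gives
$$\prod_{i=1}^q\frac{n'-2i}{n'-2i-D}\le(1-2D/n)^{-q}\le e^{4qD/n},$$
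because $n'-2q\ge n/2$.

**Exposing the matrix.** Let $g_j$ be the Gram–Schmidt unit vectors of the $z_j$. Let $r_j$ be the distance from $z_j$ to the span of its predecessors, and put $v_j=Ug_j$. Inequality (4) below shows inductively that $r_j>0$ almost surely.

Let $\mathcal H_j$ be generated by $z_1,\dots,z_m,v_1,\dots,v_{j-1}$. It determines $z_1,\dots,z_{j+m-1}$. By Haar invariance, given $\mathcal H_j$, the vector $v_j$ is uniform on the unit sphere of $R_j=\{v_1,\dots,v_{j-1}\}^\perp$.

Let $P_j$ project onto $\{z_1,\dots,z_{j+m-1}\}^\perp$. Since $z_j-r_jg_j$ lies in the span of $g_1,\dots,g_{j-1}$, we have
$$P_jz_{j+m}=\lambda r_j(P_jv_j+y_j)$$
for an $\mathcal H_j$-measurable vector $y_j$ in the range of $P_j$. Define
$$\rho_j=\|P_jv_j+y_j\|,\qquad \alpha_j=\min\{1,\|y_j\|^2\}.$$
Then $r_{j+m}=\lambda\rho_jr_j$. We will show that a large $\alpha_j$ helps the controller at later steps, but costs it at least as much at step $j$.

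**The later benefit.** Since $P_{j+1}z_{j+m}=0$, we have $P_{j+1}v_j=-P_{j+1}y_j$. Hence $\|P_{j+1}v_j\|^2\le\alpha_j$. The compression of $I-P_j$ to $R_j$ therefore has trace
$$(j+m-1)-\sum_{i<j}\big(1-\|P_jv_i\|^2\big)\le m+\sum_{i<j}\alpha_i.\tag{3}$$

**The immediate cost.** Write $y_j=\|y_j\|o$, with $o$ a unit vector in the range of $P_j$. Put $b=\langle v_j,o\rangle$ and $X=\|(I-P_j)v_j\|^2+b^2$. Then
$$\rho_j^2=1-X+(b+\|y_j\|)^2\ge(1-X)\big(1+(b+\|y_j\|)^2\big).$$
We have $\log(1+x)\ge\frac12\min\{1,x\}$ for $x\ge0$, and $(b+\|y_j\|)^2\ge\frac12\|y_j\|^2-b^2$. So the last factor is at least $e^{\alpha_j/4-b^2/2}\ge e^{\alpha_j/4}(1-X)$. Thus
$$\rho_j\ge(1-X)e^{\alpha_j/8}.\tag{4}$$

By (3), we may apply (2) to $X$ with an integer $D\le m+2+\sum_{i<j}\alpha_i\le n/4$. This gives
$$\mathbb E[\rho_j^{-q}\mid\mathcal H_j]\le e^{q\psi_j},\qquad \psi_j=\frac4n\Big(m+2+\sum_{i<j}\alpha_i\Big)-\frac{\alpha_j}8 .$$

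**Summing.** Since $4mT/n\le1/8$, every realization satisfies $\sum_j\psi_j\le(m+2)/8\le3m/8$. The partial products of $\rho_j^{-q}e^{-q\psi_j}$ form a supermartingale. Hence
$$\mathbb E\Big[\prod_j\rho_j^{-q}\,\Big|\,\mathcal H_1\Big]\le e^{3qm/8}.$$
For $i\le m$, polar coordinates and (2) give
$$\mathbb E[r_i^{-q}\mid z_1,\dots,z_{i-1}]\le\frac n{n-q}e^{4qm/n}\le e^{q/4}.$$

Now $\prod_{i\le m}r_{mT+i}=\lambda^{mT}\prod_j\rho_j\prod_{i\le m}r_i$. On the event in the lemma, this product is at most $2^m$. Markov's inequality bounds the probability by
$$(2e^{5/8}\lambda^{-T})^{qm}\le\lambda^{-Tqm/2}\le\lambda^{-nmT/16}.\qquad\blacksquare$$

### B.2 From short descriptions to successful attacks

Use the parameters of Appendix A and assume $T\le n/32$. Put $m=\lfloor n/(32T)\rfloor$, so that $mT\ge n/64$.

For a sequence of Borel maps $f=(f_0,\dots,f_{T-1})$, the *$f$-chain* starts uniformly in $\mathbb B$ and follows
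$$z_{t+1}=Az_t+f_t(z_t)+\xi_t+d_t',$$
with independent $d'_t$ uniform in $(1+1/T)\eta\mathbb B$. Let $p_f(U)=\Pr(\|z_T\|\le2\mid U)$.

A family $\mathcal F$ of such sequences, not depending on $U$, is *short* if either of the following holds.

1. $|\mathcal F|\le\lambda^{n^2/4096}$.
2. $\mathcal F$ is a semialgebraic family with values in a fixed finite set. For each $t$, its maps $f_t$ produce at most $Q$ tuples of values on any $m$ points, where $Q^T\le\lambda^{n^2/4096}$.

**Lemma B.2 (Uniform escape).** *If $\mathcal F$ is short, then with probability at least $1-\lambda^{-n^2/4096}$,*
$$p_f(U)\le\lambda^{-nT/32}\quad\text{for all }f\in\mathcal F.\tag{5}$$

**Proof.** Run $m$ independent copies of the chain. In case 1, each $f\in\mathcal F$ is a control rule for these copies. In case 2, each string $\iota\in\{1,\dots,Q\}^T$ defines a Borel rule: at time $t$, use the $\iota_t$-th possible tuple at the current $m$ points, or the last one if there are fewer. Every run under any $f\in\mathcal F$ agrees with the run of one of these rules.

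Let $P(U)$ be the probability, given $U$, that under some rule all copies end in $2\mathbb B$. Then $p_f(U)^m\le P(U)$ for all $f$. Conditioning on the noises and applying Lemma B.1 to each rule gives
$$\mathbb EP(U)\le\lambda^{n^2/4096-nmT/16}.$$
Apply Markov's inequality at level $\lambda^{-nmT/32}$ and use $mT\ge n/64$. $\blacksquare$

For a policy mean $\mu$ and a point $y$, the *test chain* is
$$z_0=y+d,\qquad z_{t+1}=Az_t+\mu(z_t)+\xi_t+d_t.$$
A path is *safe* if $\|z_0\|\le1$ and $\|z_t\|\le2$ for all $t\le T$. It is *tracked* by $f$ if $\|\mu(z_t)-f_t(z_t)\|\le\eta/T$ for all $t<T$.

**Lemma B.3 (Tracking implies collapse).** *Assume (5). Let $\mathcal F_\mu\subseteq\mathcal F$ have at most $\lambda^{nT/64}$ members. Suppose that, for every $y$, the test chain has probability at most $1/8$ of being safe and tracked by no member of $\mathcal F_\mu$. Then $\mu$ satisfies (1).*

**Proof.** The initial density of the test chain on $\mathbb B$ is at most $\varepsilon^{-n}$ times that of the $f$-chain. At a tracked step,
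$$\mu(z_t)+\eta\mathbb B\subseteq f_t(z_t)+(1+1/T)\eta\mathbb B,$$
so the ratio of transition densities is at most $(1+1/T)^n$. Therefore
$$\Pr(\text{safe and tracked by }f)\le(e/\varepsilon)^n\lambda^{-nT/32}\le(e/4)^n\lambda^{-nT/64}.$$
Since $(e/4)^n\le1/8$, a union bound shows that the test chain is safe with probability at most $1/4$.

Now consider a round of Algorithm 1 from any state in $\mathbb B$, continuing the dynamics past termination. For $1\le t\le t_0$, put $y_t=x_t-A^{t-t_0}d$. These vectors follow the clean recursion
$$y_{t+1}=Ay_t+\mu(y_t)+\xi_t.$$
The state $x_1$ is Gaussian with covariance $\sigma^2I$ and is independent of $d$. So the total variation distance between the laws of $(y_1,d)$ and $(x_1,d)$ is at most $\lambda^{-\tau}/(\sigma\sqrt{2\pi})\le1/4$. Up to this error, $x_{t_0}=y_{t_0}+d$ is a sum of independent terms.

The vectors $z_t=x_{t_0+t}+e_{t_0+t}$ follow the test recursion, and their path is safe if the agent survives the round. Each round is therefore survived with conditional probability at most $1/2$. The expected lifetime is at most $2(t_0+T)$, which implies (1). $\blacksquare$

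### B.3 Proof of Theorem 3.2

In cases (a) and (b), the hypothesis gives $T\le1+128c\kappa$. In case (c), it gives $T\le128\zeta/\log\lambda\le128\sqrt c\,n$. Thus $T\le n/32$ for small $c$.

Each hypothesis also implies $n\log2\le cn^2\log\lambda$. So the exceptional probability in Lemma B.2 is at most $e^{-n}$ for small $c$. Finally,
$$\log(1/\eta)\le\log T+129\log(2/\varepsilon).\tag{6}$$
It remains to construct short families to which Lemma B.3 applies.

**Part (a): bounded weights.** There are at most $(eN/s)^s$ choices of a set of $s$ parameters containing the support. For each choice, the admissible parameters lie in a ball of radius $\Lambda$ in a space of dimension at most $s$, with norm $\max_\ell(\|W_\ell\|+\|b_\ell\|)$. A maximal $\delta$-separated set of admissible parameters has at most $(1+2\Lambda/\delta)^s$ members.

On $2\mathbb B$, the input to every layer has norm at most $2\Lambda$. Replacing one layer at a time shows that admissible networks at distance at most $\delta$ differ there by at most $2L\Lambda^2\delta$.

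Take $\delta=\eta/(2TL\Lambda^2)$, and let $\mathcal F$ consist of these networks, viewed as constant sequences. For each $\theta$, a single member tracks all safe paths. By (6) and $T\le2\kappa\le2N/s$,
$$\log|\mathcal F|\le Cs\log\frac{2NL\Lambda}{s\varepsilon}.$$
Hence $\mathcal F$ is short.

**Two facts for unrestricted weights.** First, by Warren's bound, $M$ polynomials of degree at most $L$ in $s$ variables produce at most $(4eML)^s$ vectors $(\mathbf 1[p_i>0])_{i\le M}$ (Anthony and Bartlett, 1999, Theorem 8.3).

Second, put $R=2\lambda n$. On a safe path, $\|\mu(z_t)\|\le5\lambda+\|\xi_t\|$. Also $\Pr(\|\xi_t\|>n)\le1/n$. Consequently,
$$\Pr\big(\text{safe, and }\|\mu(z_t)\|>R\text{ for some }t<T\big)\le1/32.\tag{7}$$

**Part (b): one activation sequence at a time.** The weights are unbounded, so we approximate the affine maps used along a path. On inputs with activation pattern $\omega$,
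$$\mu_\theta(z)=K_\omega(\theta)z+k_\omega(\theta).$$
For a fixed support, the entries of $K_\omega$ and $k_\omega$ are polynomials of degree at most $L$ in $s$ variables.

*Steep pieces are rarely visited.* On any line, the activation pattern is constant on each of at most $(w+1)^{L-1}\le N^L$ intervals. Take a line parallel to the $i$-th axis and an interval where the $i$-th column of $K_\omega$ has norm greater than $\beta$. Within that interval, the set where $\|\mu_\theta\|\le R$ has length at most $2R/\beta$.

Given the past and the preceding Gaussian noise, $z_t$ is uniform on a ball of radius at least $\eta$. The $(n-1)$-volume of a projection of that ball is at most $n/\eta$ times its volume. By Fubini's theorem and a union bound over $i$,
$$\Pr\big(\|\mu_\theta(z_t)\|\le R\text{ and some column of }K_{\omega(z_t)}\text{ has norm}>\beta\big)\le\frac{2n^2N^LR}{\beta\eta}.$$

Take $\beta=32Tn^2N^LR/\eta$. Sum over $t$ and use (7). Outside an event of probability at most $1/8$, all entries of the pairs $(K_\omega,k_\omega)$ along a safe path lie in $[-3n\beta,3n\beta]$.

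*The family.* For each support, parameter vector and pattern sequence $(\omega_0,\dots,\omega_{T-1})$, clip the entries of $(K_{\omega_t},k_{\omega_t})$ to this interval. Round them up to multiples of $\eta/(3nT)$. Let $\mathcal F$ be the set of resulting sequences of affine maps. Rounding changes each map by at most $\eta/T$ on $2\mathbb B$.

There are at most $N^s$ supports. For each support, at most $s$ units can ever be active, so we need at most $2^{sT}$ pattern sequences. Given both, the rounded maps are determined by comparing each entry with each grid point. By (6), there are at most $(2\lambda N^L/\varepsilon)^C$ such comparisons. All $T$ maps depend on the same $s$ variables, so one application of Warren's bound gives
$$\log|\mathcal F|\le s\log N+sT\log2+Cs\log\frac{2\lambda N^L}{\varepsilon}.$$
Since $\lambda\ge e$, we have $T\le C\log(2\lambda/\varepsilon)$. Hence $\mathcal F$ is short.

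*Each policy needs few members.* Any $w$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}\binom wi\le(e(1+w/n))^n$ positivity patterns. Working layer by layer, a fixed $\theta$ therefore realizes at most
$$(e(1+w/n))^{n(L-1)T}\le\lambda^{nT/64}$$
pattern sequences. The corresponding members of $\mathcal F$ track every safe path outside the exceptional event. Lemma B.3 applies.

**Part (c): arbitrary instability.** Clip each output coordinate of $\mu_\theta$ to $[-R,R]$ and round it up to a multiple of $\eta/(nT)$. Let $\mathcal F$ consist of these maps, viewed as constant sequences. By (7), each policy is tracked on safe paths by its own rounding, except with probability $1/32$.

Fix a support and $m$ inputs. Given the activation patterns of the earlier layers, the preactivations of the next layer are at most $mN$ polynomials of degree at most $L$. Apply Warren's bound to each hidden layer, and then to the comparisons of the outputs with the grid. Summing over supports gives
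$$\log Q\le Cs(L\log N+\zeta).$$
Since $T\le128\zeta/\log\lambda$, the hypothesis makes $\mathcal F$ short. Lemma B.3 completes the proof. $\blacksquare$

### B.4 Proof of Theorem 3.3

It suffices to find a sparse $K$ with
$$\|K\|\le\Gamma,\qquad\sum_{t\ge0}\|(A+K)^t\|\le\Gamma.\tag{8}$$
Indeed, $x_{t+1}=(A+K)x_t+Ke_t+\xi_t$. So $\|x_t\|\le\Gamma(\Gamma\varepsilon+\bar\sigma)\le1$ as long as all preceding noises have norm at most $\bar\sigma$. Gaussian concentration gives $\Pr(\|\xi_t\|>\bar\sigma)\le H^{-2}$. The lost return is at most $\sum_t\gamma^ttH^{-2}\le1$.

Let $E$ be the $n\times k$ matrix of the first $k$ coordinate vectors. Write $\delta_h(M)$ for the $n$-th singular value of $[E,ME,\dots,M^{h-1}E]$. Note that $\delta_h(gM)\ge\delta_h(M)$ for $g\ge1$. The next lemma is a standard linear-quadratic argument (compare Cohen et al., 2018).

**Lemma B.4 (From controllability to feedback).** *Suppose $\|M\|\le g$ and $\delta_h(M)\ge\delta$, where $g\ge1\ge\delta>0$. Put $\Gamma_0=7hg^{2h}/\delta$. Then some $F$ satisfies $\|F\|\le\Gamma_0$ and $\sum_t\|(M+EF)^t\|\le2h\Gamma_0$.*

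**Proof.** Consider $x_{t+1}=Mx_t+Eu_t$ with cost $\sum_te^{2t/h}(\|x_t\|^2+\|u_t\|^2)$. A unit state can be driven to zero in $h$ steps by inputs of total Euclidean norm at most $g^h/\delta$. The intermediate states have norm at most $2\sqrt h\,g^{2h}/\delta$, so the cost is at most $\Gamma_0^2$.

The finite-horizon optimal costs are quadratic forms. They increase to a limit $P$ with $I\preceq P\preceq\Gamma_0^2I$. The limiting Bellman equation has a linear minimizer $u=Fx$, and
$$P=I+F^\top F+e^{2/h}(M+EF)^\top P(M+EF).$$
Hence $\|F\|\le\Gamma_0$ and $\|(M+EF)^t\|\le\Gamma_0e^{-t/h}$. Summing over $t$ proves the claim. $\blacksquare$

**Part (a): the random environment.** Put $k=\lfloor s/n\rfloor$ and $h=\lceil C_1n/k\rceil$, for a large absolute constant $C_1$. We claim that $\delta_{2h}(U)\ge1/(10h)$ with probability at least $1-1/n$. Lemma B.4, applied to $M=\lambda U$, then gives (8) for $K=EF$.

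Haar measure is invariant under conjugation. To prove the claim, we may therefore replace $E$ by an independent uniform orthonormal $k$-frame. We use two standard facts.

- There is $c_1>0$ such that, for any fixed real subspace of dimension at most $c_1k$, with probability at least $1-2e^{-c_1k}$,
$$\tfrac12\sqrt{k/n}\,\|v\|\le\|E^\top v\|\le2\sqrt{k/n}\,\|v\|\tag{9}$$
holds on that subspace and its complexification. This is the random projection lemma combined with a net (Vershynin, 2018, Lemma 5.3.2).
- On each component of $O(n)$, the nontrivial eigenangles in $[0,\pi]$ form a determinantal process. Its kernel is positive semidefinite, with diagonal at most $n/\pi$ (Meckes, 2019, Chapter 3). By Hadamard's inequality, a set of length $l$ contains at least $r$ of these angles with probability at most $(nl/\pi)^r/r!$.

Divide the unit circle into $h$ equal arcs, and let $\Pi_j$ be the corresponding spectral projections of $U^\top$. Consider a window of $21$ consecutive arcs together with its complex conjugate. Apply the second fact with $l=42\pi/h$ and $r=\lceil c_1k/4\rceil$. For large $C_1$, the associated real invariant subspace has dimension at most $2r\le c_1k$, except with probability $e^{-r}$. Thus (9) holds on the spectral subspaces of all windows, except with probability $3he^{-c_1k/4}\le1/n$.

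Fix a unit vector $y$. Number the arcs cyclically, with $|j|\le h/2$, so that $b=\|\Pi_0y\|$ is maximal. Then $b\ge h^{-1/2}$. Let $z_*$ be the center of arc $0$, and define
$$\varphi(z)=\Big(\frac1h\sum_{t<h}(z/z_*)^t\Big)^2 .$$
The geometric sum gives $|\varphi|\ge4/\pi^2>0.4$ on arc $0$ and $|\varphi|\le(2|j|-1)^{-2}$ on arc $j\neq0$. Apply (9) to the window $|j|\le10$, and separately to each remaining arc. This yields
$$\|E^\top\varphi(U^\top)y\|\ge\sqrt{k/n}\;b\,\Big(0.2-2\sum_{|j|>10}(2|j|-1)^{-2}\Big)\ge0.1\sqrt{k/n}\;b\ge\frac1{10h}.$$
The absolute values of the coefficients of $\varphi$ sum to one. So $\|E^\top(U^\top)^ty\|\ge1/(10h)$ for some $t<2h$, which proves the claim.

**Part (b): every linear environment.** Put $k=\lfloor s/n\rfloor-1$, $h=\lceil n/k\rceil\le4\kappa$ and $g=4\lambda h^2$. Let $S$ shift coordinates forward by $k$ places, discarding those beyond $n$. Then $\delta_h(S)=1$.

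For $t<h$,
$$\|(S+A/g)^t-S^t\|\le(1+\lambda/g)^h-1\le\frac1{2h}.$$
Hence $\delta_h(A+gS)\ge\delta_h(S+A/g)\ge1/2$. Apply Lemma B.4 to $A+gS$, whose norm is at most $2g$. The matrix $K=gS+EF$ has at most $n+kn\le s$ nonzero entries and satisfies (8). $\blacksquare$

### B.5 Proof of Theorem 3.1

Constants may now depend on $L,a,\lambda$. Since $N=O(n^2)$ and $\kappa$ exceeds a large multiple of $\log n$, Theorem 3.2(b) applies with $\varepsilon=e^{-c\kappa}$. We have $\sigma\le\varepsilon$ and $H\ge C\log(1/\sigma)$, so the right side of (1) is less than $H/2$. Since $\tilde J_\varepsilon$ is nonincreasing in $\varepsilon$, it follows that $\varepsilon^*(s)\le e^{-c\kappa}$.

Next take $K$ from Theorem 3.3(a), with at most $s/4$ nonzero entries. Write
$$Kx=\operatorname{ReLU}(Kx)-\operatorname{ReLU}(-Kx),$$
and pass both parts through identity matrices in the remaining hidden layers. This uses width $2n$ and at most $s/2+2nL\le s$ parameters. The resulting network $\theta'$ has $J(\theta')\ge\tilde J_\varepsilon(\theta')\ge H-1$ for $\varepsilon=e^{-C\kappa}$. Hence $\varepsilon^*(s)\ge e^{-C\kappa}$.

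Finally, form $\theta$ by adding a parallel branch of width $2n$ that computes $(-A-K)x$. Then $\mu_\theta(x)=-Ax$, so $x_{t+1}=-Ae_t+\xi_t$. The noise estimate after (8) gives $\tilde J_{1/(2\lambda)}(\theta)\ge H-1$. Masking the added branch returns $\theta'$. $\blacksquare$
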